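# THE PRICE OF MANY OPPONENT ACTIONS IN MAXIMIN LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner plays an unknown $m\times n$ zero-sum game for $T$ rounds. It sees every noisy reward and sees each opponent action with unknown probability $q$. Known logarithmic bounds on pure maximin regret for general matrices pay for every entry below the maximin value, so they can grow linearly in $n$. We determine the optimal dependence on $n$. One policy, given only $m,n,T$, pays for just the $\lceil\sqrt n\rceil$ smallest gaps in each row. With gaps at least $\Delta$, its regret is $\widetilde O(m\sqrt n/(\Delta q))$. If the entries of unsafe rows stay $\Delta$ away from the value on both sides and $n\le\Delta^{-3}$, the cost per row falls to $n^{1/3}/(\Delta\sqrt q)$ against adaptive opponents and to $n^{1/4}/(\Delta\sqrt q)$ against stationary ones. All three exponents are optimal. For fixed $m$, we obtain the minimax regret up to logarithms as a joint function of $n,q,T$ and two arbitrary margins. The exponent $1/3$ appears because an opponent can erase the evidence about its actions by occasionally retiring them. The policy answers with tests that forget old observations.

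## 1 INTRODUCTION

In many repeated games, one side has a few options and the other has a great many. A defender may choose among a handful of configurations while an attacker chooses among thousands of attacks. If payoffs are unknown, the attacker can move to a new attack before the defender has measured the last one. Must the defender pay separately for each of them?

We study this in a zero-sum matrix game with noisy bandit rewards. O'Donoghue et al. (2021) compare the learner's payoff with the Nash value. Zhang (2026) obtains $O(\log^2T)$ Nash regret with observed opponent actions and an unspecified constant that depends on the matrix and its dimensions. Ito et al. (2026) compare with the *pure maximin value*, the largest row minimum. With observed actions, their logarithmic bound has coefficient $C_c$, the sum of the inverse gaps of all entries below that value.

Anonymous (2026) introduces the model used here, where each opponent action is revealed with probability $q$, and obtains the coefficient $C_c/q$. That work gives a matching lower bound on one family and improves $1/q$ to $q^{-1/2}$ on another. The first family has one losing entry per unsafe row, and the second consists of $2\times2$ matrices. Neither tests the linear growth of $C_c$ in the number $n$ of columns. What is the true dependence on $n$, and how does it interact with $q$?

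We find three exponents. When entries of unsafe rows may equal the value, regret scales as $\sqrt n/q$. This improves on $C_c$ even when all actions are observed. When these entries are separated from the value, regret scales as $n^{1/4}/\sqrt q$ against independent draws from a fixed distribution, and as $n^{1/3}/\sqrt q$ against an opponent that reacts to past rewards. A single policy attains all three rates. It also extends the $q^{-1/2}$ guarantee to matrices of every size.

The policy pools observations across columns. Kaufmann et al. (2018) pool arms to bound a minimum of means, using a union bound over subsets. We pool by the number of times an entry has been seen, which avoids that union bound. The stationary rate reflects the classical $\sqrt n$ cost of testing in $n$ dimensions, and its lower bound uses the second-moment method (Ingster & Suslina, 2003; Paninski, 2008).

The adaptive rate needs a different argument. An informed player can steer its opponent's beliefs by randomizing according to what it knows (Aumann & Maschler, 1995). Our opponent uses rejection sampling (von Neumann, 1951) to return the posterior of a group of columns to the prior, and then reuses the group. This raises the testing cost from $\sqrt n$ to $n^{2/3}$. Canonne et al. (2023) separate adaptive from oblivious adversaries in mean testing with corrupted samples. Here no reward is altered or removed; the opponent only chooses which entry is sampled next.

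## 2 MODEL AND MATCHING GUARANTEES

Write $[k]=\{1,\dots,k\}$, $x^+=\max\{x,0\}$, and $x^-=(-x)^+$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences.

Let $A\in[-1,1]^{m\times n}$ be unknown, with $m,n\ge2$, and put $v=\max_i\min_jA_{ij}$. A row is *safe* if its minimum is $v$ and *unsafe* otherwise. In round $t\le T$, the learner picks a row $I_t$ and the opponent picks a column $J_t$. The reward $r_t\in[-1,1]$ has mean $A_{I_tJ_t}$ given both actions and all earlier randomness. An indicator $B_t\sim\mathrm{Bernoulli}(q)$, with $q\in(0,1]$, is independent of the past, the actions, and the reward. The learner sees $r_t$ and $B_t$, and sees $J_t$ when $B_t=1$. Its regret is

$$R_T=\mathbb E\sum_{t=1}^T(v-A_{I_tJ_t}).$$

Opponents know $A$ and may randomize privately. We distinguish three nested classes.

- A *stationary* opponent draws columns independently from a fixed distribution.
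- An *adaptive* opponent uses the history and the learner's current action distribution, as in Anonymous (2026).
- A *responsive* opponent also sees $I_t$ before choosing $J_t$.

Three numbers describe an unsafe row $i$. Its *gaps* are the positive values among $v-A_{ij}$, counted with multiplicity. Let $\alpha_i$ be the smallest gap. Let $H_i$ be the sum of the inverses of the $\lceil\sqrt n\rceil$ smallest gaps, or of all gaps if there are fewer. Thus $\sum_iH_i\le C_c$ and $H_i\le2\sqrt n/\alpha_i$. Let $\gamma_i$ be the smallest nonnegative value of $A_{ij}-v$, or $2$ if there is none.

For margins $\alpha,\gamma$, put $a=\min\{\alpha,\gamma\}$ and $b=\max\{\alpha,\gamma\}$, and define

$$\kappa^\circ(\alpha,\gamma)=\frac{\sqrt n}{ab},\qquad \kappa(\alpha,\gamma)=\frac{\sqrt n}{ab}+\Big(\frac{n}{ab^2}\Big)^{2/3}+\frac nb. \tag{1}$$

Both are nonincreasing in each margin and equal $+\infty$ at $\gamma=0$. They measure how many revealed plays an unsafe row can survive while looking constant.

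**Theorem 1** (Pooled guarantees)**.** *There is a policy, given only $m,n,T$, with the following property. Let $L=\log(12mn(T+1)^5)$. For every $A$, $q$, and responsive opponent, $R_T\le C\sqrt{mTL}$ and*

$$R_T\le CL\sum_{i\text{ unsafe}}\min\left\{\frac{H_i}{q},\ \frac1{\alpha_i}+\sqrt{\frac{\kappa(\alpha_i,\gamma_i)}{q}}\right\}. \tag{2}$$

*Against a stationary opponent, (2) also holds with $\kappa^\circ+n$ in place of $\kappa$.*

On the enhanced $2\times2$ family of Anonymous (2026), $\kappa$ is of order $1/\alpha$. Hence (2) recovers the bound $L(1/\alpha+1/\sqrt{\alpha q})$ proved there.

For the lower bounds, consider all matrices whose unsafe rows satisfy $\alpha_i\ge\alpha$ and $\gamma_i\ge\gamma$. Let $V^{\rm st}\le V^{\rm ad}\le V^{\rm re}$ be the minimax regrets over these matrices and all allowed reward laws, for the three opponent classes. The learner may know $\alpha,\gamma,q$. Set

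$$\Psi=\min\left\{\frac{\sqrt n}{\alpha q},\ \frac1\alpha+\sqrt{\frac{\kappa(\alpha,\gamma)}q}\right\},$$

and define $\Psi^\circ$ in the same way using $\kappa^\circ$. Theorem 1 gives $V^{\rm re}\le CL\min\{\sqrt{mT},m\Psi\}$.

**Theorem 2** (Matching lower bounds)**.** *For all $m,n\ge2$, $T\ge m$, $q\in(0,1]$, $0<\alpha\le1/8$, and $0\le\gamma\le1/8$,*

$$V^{\rm ad}\ge\frac{c\min\{\sqrt T,\Psi\}}{\sqrt{\log(en)}},\qquad V^{\rm re}\ge\frac{c\min\{\sqrt{mT},m\Psi\}}{\sqrt{\log(en)}},\qquad V^{\rm st}\ge c\min\{\sqrt{mT},m\Psi^\circ\}.$$

Up to logarithms, the theorems determine $V^{\rm re}$ in all six parameters, and $V^{\rm ad}$ for each fixed $m$. They determine $V^{\rm st}$ when $\alpha\gamma\sqrt n\le1$, and all three values when $\gamma=0$. These are finite-horizon statements and do not identify the coefficient of $\log T$ on a fixed matrix.

| Margins and opponent | Anonymous (2026) | Theorem 1 | Theorem 2 |
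|---|---|---|---|
| $\alpha=\Delta$, $\gamma=0$; any class | $mn/(\Delta q)$ | $m\sqrt n/(\Delta q)$ | $m\sqrt n/(\Delta q)$ |
| $\alpha=\gamma=\Delta$; responsive | — | $mn^{1/3}/(\Delta\sqrt q)$ | $mn^{1/3}/(\Delta\sqrt q)$ |
| $\alpha=\gamma=\Delta$; adaptive | $mn/(\Delta q)$ | $mn^{1/3}/(\Delta\sqrt q)$ | $n^{1/3}/(\Delta\sqrt q)$ |
| $\alpha=\gamma=\Delta$; stationary | $mn/(\Delta q)$ | $mn^{1/4}/(\Delta\sqrt q)$ | $mn^{1/4}/(\Delta\sqrt q)$ |

Table 1: Worst-case regret over each class, without logarithms, for $n\le\Delta^{-3}$ and horizons at which the square-root bound is inactive. At $q=1$, the earlier bound is due to Ito et al. (2026).

## 3 THE POOLING POLICY

Like the informed policy of Ito et al. (2026), ours plays the row with the largest upper bound on its minimum. We obtain that bound by testing, for each row $i$ and each level $w\in\{-1,-1+1/T,\dots,1\}$, the hypothesis $\min_jA_{ij}\ge w$.

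**Coins and ages.** After round $t$, draw $U_t$ uniformly from $[-2,2]$. The *coin* at level $w$ is $\xi_t=1$ if $w-r_t\ge U_t$, and $\xi_t=-1$ otherwise. Fix $(i,w)$ and omit it from the notation. On a play of row $i$ against column $j$, the coin has conditional mean

$$d_j=(w-A_{ij})/2\in[-1,1].$$

The hypothesis says that every $d_j\le0$. Let $N$ count the plays of the row so far, $K$ its revealed plays, and $K_j$ its revealed plays in column $j$. A revealed play has *age* $s$ if it is the $s$th revealed play of its entry.

A *rule* $\psi$ gives each play of the row a weight $\psi_t\in\{-1,0,1\}$. The weight may use earlier observations, $B_t$, and the revealed column, but not the current reward. Write

$$S(\psi)=\sum_t\psi_t\xi_t,\qquad Y(\psi)=\sum_t\psi_t^2,\qquad D(\psi)=\sum_t\psi_td_{J_t}.$$

The learner can compute $S$ and $Y$. The sum $D$ appears only in the analysis.

**Plain rules.** Each plain rule gives weight one to a set of plays and zero to the rest. The rule $\mathrm{all}$ selects every play, and $\mathrm{entry}_j$ selects revealed plays in column $j$. For $0\le\ell\le T$, the rule $\mathrm{young}_\ell$ selects revealed plays of age at most $\ell$, and $\mathrm{old}_\ell$ selects those of age above $\ell$.

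**Signed rules.** Positive and negative entries can cancel in a pooled sum. The following rules detect this. Unspecified weights are zero.

- The rules $-\mathrm{young}_\ell$ and $-\mathrm{old}_\ell$ negate the corresponding plain rules.
- For $\ell\in[T]$ and $\sigma=\pm1$, the rule $\mathrm{settled}_{\ell,\sigma}$ gives weight $\sigma$ to a play of age above $\ell$ if $\sigma$ times the sum of its entry's first $\ell$ revealed coins exceeds $\sqrt{2L\ell}$.
- For $0\le\ell\le T$ and odd $k\le T$, the rule $\mathrm{block}_{\ell,k}$ splits each entry's plays of age above $\ell$ into consecutive blocks of length $k$. From the second block on, a play's weight is the majority coin of that entry's previous block.

**Rejecting a level.** Under the hypothesis, a signed rule can have positive drift, because entries may exceed $w$. The rewards from all rounds, including hidden ones, limit this drift. For $N\ge1$, put

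$$\widehat g=\frac{\sqrt{2LN}-S(\mathrm{all})}{N},\qquad\Gamma=4K\widehat g+14L.$$

The pair $(i,w)$ is currently *rejected* if

$$\begin{aligned}S(\psi)&>\sqrt{2LY(\psi)}&&\text{for some plain rule, or}\\ S(\psi)&>\sqrt{2LY(\psi)}+\Gamma&&\text{for some signed rule.}\end{aligned} \tag{3}$$

Nothing is rejected when $N=0$.

**Algorithm 1** The pooling policy

Require: $m,n,T$. In each round:

1. Let $M_i$ be the smallest level at which row $i$ is rejected, or $+\infty$ if there is none.
2. Play the first row that maximizes $M_i$.
3. Observe the feedback, draw $U_t$, and update that row's sums for every level and rule.

The running time is polynomial in $m,n,T$.

## 4 REGRET ANALYSIS

We first state the confidence event. We then bound each row's regret using the tests it passed just before its last play.

For $\phi\in[0,1]^n$, let $\Phi$ be the sum of $\phi_{J_t}$ over the row's plays, and $\Phi_{\rm rev}$ the sum over its revealed plays. Put $f(\ell)=\sum_{j:K_j>\ell}|d_j|$ and, for block length $k$, $h_j=\min\{1,|d_j|\sqrt k\}$.

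**Lemma 1** (Confidence)**.** *With probability at least $1-1/T$, the following hold for all rows, levels, times, and rules, and for $\phi\in\{\mathbf 1,d^+,d^-\}$:*

$$|S(\psi)-D(\psi)|\le\sqrt{2LY(\psi)}, \tag{4}$$

$$|\Phi_{\rm rev}-q\Phi|\le2\sqrt{Lq\Phi}+L, \tag{5}$$

$$D(\mathrm{block}_{\ell,k})\ge\frac1{40}\sum_j(K_j-\ell)^+|d_j|h_j-4kf(\ell)-80L\sqrt k. \tag{6}$$

*Against a stationary opponent, the event also includes*

$$D(\mathrm{block}_{0,k})\ge\frac1{40}\sum_j(K_j-k)^+|d_j|h_j-80L\sqrt k. \tag{7}$$

Appendix A gives the proof. Call this event $\mathcal G$. Its complement adds at most $2$ to each expectation below. Inequality (5) implies

$$\Phi_{\rm rev}\le2q\Phi+2L,\qquad q\Phi\le2\Phi_{\rm rev}+6L. \tag{8}$$

**Optimism.** Work on $\mathcal G$, and take a safe row and a level $w\le v$. Every plain rule has $D(\psi)\le0$, so it passes by (4). For $\phi=d^-$, (4) gives $\Phi/N\le\min\{1,\widehat g\}$. Applying (8) to $d^-$ and to $\mathbf 1$, every signed rule satisfies

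$$D(\psi)\le\Phi_{\rm rev}\le2(2K+6L)\frac{\Phi}{N}+2L\le\Gamma.$$

It therefore passes too.

Let $u$ be the largest grid level at most $v$. A safe row has $M_i>u$, so the row played is never rejected at level $u$. From now on, use level $u$ and evaluate each row's statistics just before its last play. By (3) and (4),

$$D(\psi)\le3\sqrt{LY(\psi)}\qquad\text{for every plain rule.} \tag{9}$$

Since $v-A_{ij}\le2d_j+1/T$, the sum of $v-A_{iJ_t}$ over all plays of row $i$ is at most

$$2D(\mathrm{all})+3\le6\sqrt{LN}+3. \tag{10}$$

Summing over the rows that are played and using Cauchy–Schwarz gives $R_T\le9\sqrt{mTL}+2$.

Let $R_i=\mathbb E\sum_t\mathbf 1\{I_t=i\}(v-A_{iJ_t})$. Safe rows have $R_i\le0$, so fix an unsafe row. If $\alpha_i\le2/T$, then $R_i\le4/\alpha_i\le4H_i$, as (2) requires. Otherwise $d_j\ge(v-A_{ij})/4$ on entries below $v$, and $d_j\le-\gamma_i/2$ on all other entries.

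**Only the $\sqrt n$ smallest gaps matter.** The entry tests give $K_j\le9L/d_j^2$ whenever $d_j>0$. List the positive values as $d_{(1)}\le d_{(2)}\le\cdots$, and put $s=\lceil\sqrt n\rceil$. If there are at most $s$ of them, then $D(\mathrm{old}_0)\le\sum_r9L/d_{(r)}\le36LH_i$.

Otherwise take $\ell=\min\{T,\lfloor9L/d_{(s)}^2\rfloor\}$. Among the positive entries, only the first $s$ can have plays of age above $\ell$. Hence $D(\mathrm{old}_\ell)\le36LH_i$. At most $n\ell$ plays have age at most $\ell$, so

$$D(\mathrm{young}_\ell)\le3\sqrt{Ln\ell}\le\frac{9L\sqrt n}{d_{(s)}}\le36LH_i.$$

In both cases $D(\mathrm{old}_0)\le72LH_i$. As in Anonymous (2026), independence of $B_t$ converts this bound on revealed rounds into regret:

$$qR_i=\mathbb E\sum_tB_t\mathbf 1\{I_t=i\}(v-A_{iJ_t})\le144LH_i+5. \tag{11}$$

Since $H_i\ge1/2$, this proves the first branch of (2).

**The bound with two margins.** A row with $D(\mathrm{all})\ge0$ has a small allowance $\Gamma$. The signed tests then limit how long it can survive.

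**Lemma 2** (Detection)**.** *Let $0<a\le b\le1$ and $\sigma\in\{\pm1\}$, and suppose each $j$ satisfies $\sigma d_j\ge b$ or $\sigma d_j\le-a$. There are universal constants $C_1,C_2$ such that the following holds on $\mathcal G$. If the row is not rejected, $D(\mathrm{all})\ge0$, and $N\ge C_1L/a^2$, then $K\le C_2L\kappa(a,b)$. Against a stationary opponent, also $K\le C_2L(\kappa^\circ(a,b)+n)$.*

Appendix B gives the proof. Its main choice is the block length. The signal in (6) grows as $\sqrt k$. The term $kf(\ell)$ is what the opponent can take back by choosing when to abandon each column. It grows linearly in $k$, which forces short blocks. This term is absent from (7).

Suppose $\gamma_i>0$, and let $a\le b$ be the margins $\alpha_i,\gamma_i$ in increasing order. If $D(\mathrm{all})<0$, the row's deficit is at most $3$. Otherwise apply Lemma 2 with $(a/4,b/4)$ and use $qN\le2K+6L$. This gives $N\le CL(1/a^2+\kappa/q)$, where $\kappa=\kappa(\alpha_i,\gamma_i)\ge1$. By (10),

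$$R_i\le CL\big(1/a+\sqrt{\kappa/q}\big).$$

This is the second branch of (2), unless $a=\gamma_i$ and $1/\gamma_i>\sqrt{\kappa/q}$. In that case, $\kappa\ge\sqrt n/(\alpha_i\gamma_i)$ gives $1/\gamma_i>\sqrt n/(\alpha_iq)$. It follows that $\sqrt{\kappa/q}\ge\sqrt n/(\alpha_iq)\ge H_i/(2q)$, and (11) supplies the second branch. The same steps apply to $\kappa^\circ+n$. Summing over rows proves Theorem 1. □

## 5 THE LOWER BOUNDS

The opponent disguises an unsafe row as a zero row. We first describe the disguise when every column is revealed.

**Decoys.** A *decoy* consists of a random row $x\in[-1/2,1/2]^n$ and a randomized procedure that knows $x$. At each step, the procedure uses the past to choose a column distribution $y$ with $\langle y,x\rangle=0$. A label $J\sim y$ and a sign $r\in\{\pm1\}$ with mean $x_J$ are then drawn.

A law on sequences of labels and signs is *blank* if the signs are independent, fair, and independent of the labels. The decoy has *length* $K$ if its first $K$ pairs are within total variation $1/100$ of a blank law. It is *stationary* if $y$ is fixed and nonrandom and the blank labels are independent draws from $y$.

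**Lemma 3** (Long decoys)**.** *Let $a>0$, let $G\ge2$ be an integer, and suppose $b=(G-1)a\le1/2$. Decoys with entries in $\{-a,b\}$ exist for every integer length $0\le K\le c\kappa(a,b)/\log(en)$. Stationary ones exist for every integer length $0\le K\le c\kappa^\circ(a,b)$.*

Appendix C proves the lemma. To see the exponent informally, let $a=b=\Delta$ and pair the columns, with opposite entries in random order. A block of $\theta^2/\Delta^2$ samples from a pair moves the posterior of its order by about $\theta$, but has divergence only about $\theta^4$ from blank data. By retiring the pair with probability about $\theta$, the opponent restores the prior on the event that the pair is kept. The columns thus supply about $n/\theta$ blocks, with total divergence $n\theta^3$. Taking $\theta=n^{-1/3}$ gives $n^{2/3}/\Delta^2$ samples.

We now prove Theorem 2.

**Choosing the unsafe row.** For its three bounds, respectively, let $R$ be $\min\{\sqrt T,\Psi\}$, $\min\{\sqrt{T/m},\Psi\}$, or $\min\{\sqrt{T/m},\Psi^\circ\}$. Let $\Lambda=\log(en)$ in the first two cases and $\Lambda=1$ in the third. For a large constant $C_3\ge2$, set

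$$z=\min\{1/8,\ C_3\sqrt\Lambda/R\},\qquad N=\lfloor1/(64z^2)\rfloor,\qquad K=\lfloor100qN\rfloor.$$

Then $1\le N\le R^2$, $K\le2q/z^2$, and $zN\ge cR/\sqrt\Lambda$. We claim that there is a decoy of length $K$ such that every entry of $x-z\mathbf 1$ is at most $-\alpha$ or at least $\gamma$. In the third case it can be taken stationary.

If $z\ge\alpha$, use $x=0$ and a fixed $y$. Otherwise $z=C_3\sqrt\Lambda/R$ and $R>2/\alpha$. Thus $qR^2\le4\kappa(\alpha,\gamma)$, with $\kappa^\circ$ in the third case, and $qR\le\sqrt n/\alpha$. Put $\gamma'=\max\{\gamma,z\}$. Then

$$\frac q{z^2}\le\frac{4\kappa(\alpha,\gamma')}{C_3^2\Lambda}\quad\text{if }\gamma'=\gamma,\qquad\frac q{z^2}\le\frac{\kappa^\circ(\alpha,\gamma')}{C_3}\quad\text{if }\gamma'=z,$$

again with $\kappa^\circ$ for $\kappa$ in the third case.

Let $a=2\min\{\alpha,\gamma'\}$, and let $b$ be the smallest multiple of $a$ that is at least $2\max\{\alpha,\gamma'\}$. Then $b\le4\max\{\alpha,\gamma'\}\le1/2$, and passing to $(a,b)$ lowers $\kappa,\kappa^\circ$ by a factor of at most $16$. For large $C_3$, Lemma 3 gives a decoy of length $K$. Negate it if necessary so that each entry is at most $-2\alpha$ or at least $2\gamma'$. Since $z\le\gamma'$, the claim follows.

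**Adding hidden rounds.** Define a *stream* of plays for the row $x-z\mathbf 1$. Each play draws a column from the decoy's current $y$ and a sign reward with mean $x_J-z$. The decoy advances only when the column is revealed. Given $x$ and the past, every play has mean payoff exactly $-z$.

Without the shift by $z$, hidden rewards are independent fair signs, and the revealed plays form the decoy's record. More than $K$ of the first $N$ plays are revealed with probability at most $1/100$. The shift changes only the reward kernel and costs at most $4z^2/3$ in relative entropy per play. By the chain rule and Pinsker's inequality, the first $N$ observations are within total variation

$$\sqrt{2Nz^2/3}+2/100<1/8 \tag{12}$$

of a *blank stream*. In a blank stream, all rewards are independent fair signs, and the revealed labels follow the blank label law, independently of the rewards and indicators.

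**An adaptive opponent.** Make row $h\in\{1,2\}$ zero, with fair sign rewards, and set all other rows equal to $x-z\mathbf 1$. Then $v=0$. The opponent takes its columns from one stream. When the learner plays row $h$, the opponent privately draws the stream's reward. It never needs to know $I_t$ in advance, and the stream's law does not depend on the learner.

With a blank stream, the learner's observations would have the same law for both values of $h$. Choose $h$ to be a row played at most $N/2$ times in expectation in the first $N$ rounds under that law. By (12), the true expected number of unsafe plays is at least $3N/8$. Every unsafe play, including any after round $N$, has conditional expected deficit $z$. Regret averaged over $x$ is therefore at least $3zN/8$.

**Responsive and stationary opponents.** Give each row an independent copy of $x-z\mathbf 1$ and its own stream, and call the resulting law $P_0$. Under $P_h$, row $h$ is replaced by a zero row with a blank stream. A responsive opponent uses the stream of the row played. It produces a blank stream by drawing the labels in advance and repeating each until it is revealed. For stationary decoys, drawing every column independently from $y$ produces the same observation laws.

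Put $T_0=\lfloor mN/2\rfloor\le T$ and $\tau=\min\{N,T_0/2\}$. Let $E_h$ be the event that row $h$ is played more than $\tau$ times in the first $T_0$ rounds. Fewer than $T_0/\tau\le\max\{m/2,2\}$ of these events can occur together, hence at most $m/2$. The event $E_h$ depends on stream $h$ only through its first $N$ observations. Thus (12) gives

$$\frac1m\sum_hP_h(E_h)\le\frac1m\sum_hP_0(E_h)+\frac18\le\frac58.$$

Outside $E_h$, at least $T_0/2$ plays are unsafe. Average regret is at least $3zT_0/16\ge cmR/\sqrt\Lambda$. This proves Theorem 2. □

## 6 CONCLUSION

A learner can reject an unsafe row without locating its losing entries. Pooling young observations reduces the cost from all gaps in the row to its $\sqrt n$ smallest. With margins on both sides of the value, hidden rewards make signed tests valid, and the cost falls further. The remaining exponent depends on whether the opponent can react to the learner's evidence.

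Two questions remain open. For adaptive opponents and $\gamma>0$, our bounds can differ by a factor of up to $m$ beyond logarithms; randomizing over rows may make it harder to reuse columns. Our policy also makes no claim to the strict-saddle guarantee of Ito et al. (2026) and Anonymous (2026), which is independent of $q$. It would be useful to obtain that guarantee and (2) with one policy.

## A THE CONFIDENCE EVENT

We prove Lemma 1. Fix a row and a level. We use Ville's inequality throughout: a nonnegative supermartingale starting at one exceeds $e^L$ with probability at most $e^{-L}$.

**Weighted coins.** Expose $B_t$ before the reward. Hoeffding's lemma shows that $\exp(\lambda(S-D)-\lambda^2Y/2)$ is a supermartingale for each rule. Taking $\lambda=\pm\sqrt{2L/k}$ for every possible value $k\in[T]$ of $Y$ proves (4).

**Revelations.** For $\phi\in[0,1]$ and $0<\eta\le1$, we have $\mathbb E e^{\pm\eta(B_t-q)\phi}\le e^{\eta^2q\phi}$. Hence $|\Phi_{\rm rev}-q\Phi|\le\eta q\Phi+L/\eta$ at all times, except with probability $2e^{-L}$. Require this for all $1/\eta\in[T]$. The choice $1/\eta=\max\{1,\lceil\sqrt{q\Phi/L}\rceil\}$ gives (5).

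**One block.** Let $Z$ be the sum of an odd number $k$ of independent coins with mean $d\in(0,1]$. Put $\zeta=\operatorname{sgn}Z$, $\theta=d\sqrt k$, $h=\min\{1,\theta\}$, and $\lambda=\theta/80$. We claim that

$$\mathbb Ee^{-\lambda\zeta}\le e^{-\lambda h/40}. \tag{A.1}$$

This is immediate for $d=1$. Otherwise put $\beta=\operatorname{artanh}d\ge d$. Relative to fair coins, $Z$ has density proportional to $e^{\beta Z}$. Thus $\mathbb E\zeta=\mathbb E\tanh(\beta|Z|)$. Also $|Z|$ has density proportional to $\cosh(\beta|Z|)$, so it is stochastically larger than for fair coins. For fair coins, $\mathbb EZ^4\le3k^2$, and the Paley–Zygmund inequality gives $\Pr(Z^2\ge k/2)\ge1/12$. Therefore

$$\mathbb E\zeta\ge\tanh(\theta/\sqrt2)/12\ge h/20.$$

If $\theta\le4$, then $\lambda\le h/20$, and Hoeffding's lemma proves (A.1). If $\theta>4$, then $\lambda>1/20$ and $\Pr(\zeta=-1)\le e^{-\theta^2/2}$. Hence $\mathbb Ee^{-\lambda\zeta}\le e^{-\lambda}(1+e^{-7})\le e^{-\lambda/2}$.

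**Adaptively interleaved blocks.** Fix $\ell,k$ and ignore entries with $d_j=0$. Let $\zeta_{js}$ be $\operatorname{sgn}(d_j)$ times the majority of entry $j$'s $s$th block, and put $\lambda_j=|d_j|\sqrt k/80$. Consider

$$\prod_{j,s}\frac{\mathbb E[e^{-\lambda_j\zeta_{js}}\mid\text{coins of this block seen so far}]}{\mathbb Ee^{-\lambda_j\zeta_{js}}},$$

where each expectation completes the block with independent coins of mean $d_j$. A new coin changes at most one factor, and its conditional mean given the whole past is $d_j$. The product is therefore a martingale starting at one.

By (A.1), a complete block contributes at least $\exp(-\lambda_j\zeta_{js}+\lambda_jh_j/40)$. An unfinished block contributes at least $e^{-2\lambda_j}$. Let $c_j=\lfloor(K_j-\ell)^+/k\rfloor$. Apply Ville's inequality, take logarithms, and multiply by $80\sqrt k$:

$$\sum_j\sum_{s\le c_j}k|d_j|\zeta_{js}\ge\frac1{40}\sum_jc_jk|d_j|h_j-2kf(\ell)-80L\sqrt k.$$

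Each of these majorities, except the last of each entry, has been used as a weight exactly $k$ times. The left side thus differs from $D(\mathrm{block}_{\ell,k})$ by at most $kf(\ell)$. Replacing $c_jk$ by $(K_j-\ell)^+$ costs at most $kf(\ell)/40$. This proves (6).

**Stationary opponents.** Here the row's revealed pairs $(J_t,\xi_t)$ form an initial segment of an independent, identically distributed sequence. Fix a length $K\le T$ and condition on the first $K$ labels of that sequence. Then

$$D(\mathrm{block}_{0,k})=\sum_{j,s}\omega_{js}k|d_j|\zeta_{js},$$

where the $\zeta_{js}$ are independent and the fixed number $\omega_{js}\in[0,1]$ is the fraction of block $s+1$ that has been played. These numbers satisfy $\sum_s\omega_{js}k=(K_j-k)^+$. Jensen's inequality and (A.1) give $\mathbb Ee^{-\omega\lambda\zeta}\le e^{-\omega\lambda h/40}$. Markov's inequality now proves (7) for this $K$, except with probability $e^{-L}$.

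**Union bound.** There are at most $2n(T+1)^2$ rules up to negation. For each row and level, we have used at most $6n(T+1)^3$ events of probability $e^{-L}$. There are $m(2T+1)$ pairs of rows and levels, so the total is at most $1/T$. □

## B DETECTING AN UNSAFE ROW

We prove Lemma 2. Put $\epsilon=\sqrt{L/N}\le a/\sqrt{C_1}$. Since $D(\mathrm{all})\ge0$, (4) gives $\widehat g\le2\sqrt2\,\epsilon$. The row is not rejected, so (9) holds and every rule satisfies

$$D(\psi)\le3\sqrt{LY(\psi)}+12K\epsilon+14L. \tag{B.1}$$

Define the mass above age $\ell$, and its part on the side with margin $b$, by

$$F(\ell)=\sum_j|d_j|(K_j-\ell)^+,\qquad P(\ell)=\sum_{j:\sigma d_j\ge b}|d_j|(K_j-\ell)^+.$$

Then

$$\sigma D(\mathrm{old}_\ell)=2P(\ell)-F(\ell),\qquad F(\ell)\ge aK/2\quad\text{if }n\ell\le K/2. \tag{B.2}$$

### B.1 Few columns

Suppose $n\le(b/a)^2$. We show that $K\le CL\sqrt n/(ab)$, and may assume $K\ge20L\sqrt n/(ab)$. Take $\ell=\lceil9L/b^2\rceil$, so that $n\ell\le10Ln/b^2\le K/2$. Put $\mathcal E=K\epsilon+L\sqrt n/b$.

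By (4) for the entry rules, $\mathrm{settled}_{\ell,\sigma}$ selects exactly the plays of age above $\ell$ with $\sigma d_j\ge b$. It has $D=P(\ell)$ and $Y\le P(\ell)/b$. Thus (B.1) gives $P(\ell)\le C\mathcal E$. Applied to $\pm\mathrm{young}_\ell$, it also gives $|D(\mathrm{young}_\ell)|\le C\mathcal E$.

The hidden rewards control the remaining sum. By (8) and (9),

$$0\le qD(\mathrm{all})\le3qN\epsilon\le C\mathcal E.$$

Applying (5) and (8) to $d^+$ and $d^-$ gives

$$|D(\mathrm{old}_0)-qD(\mathrm{all})|\le C\big(\sqrt{LF(0)}+L\big).$$

Now use $F(0)\le n\ell+F(\ell)$ and $D(\mathrm{old}_\ell)=D(\mathrm{old}_0)-D(\mathrm{young}_\ell)$. With (B.2), these yield

$$F(\ell)\le2P(\ell)+|D(\mathrm{old}_\ell)|\le C\big(\mathcal E+\sqrt{LF(\ell)}\big).$$

Since $L\le\mathcal E$, we obtain $aK/2\le F(\ell)\le C(K\epsilon+L\sqrt n/b)$. For large $C_1$, the term $CK\epsilon$ is at most $aK/4$. This proves the claim for every opponent class.

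### B.2 Many columns

Suppose $n>(b/a)^2$, so that $1/a^2<\kappa^\circ(a,b)$. We may assume $K\ge174^2L/a^2$. Since $L\le K\le N$, (B.1) gives

$$D(\psi)\le29\sqrt{LK}\le aK/6\qquad\text{for every rule.} \tag{B.3}$$

Put $\ell_0=\lfloor K/(2n)\rfloor$. Applying (B.3) to $\pm\mathrm{old}_\ell$ in (B.2) gives

$$P(\ell)\ge F(\ell)/3\ge aK/6\qquad(\ell\le\ell_0). \tag{B.4}$$

**Arbitrary opponents.** We may also assume $K\ge3840Ln/b$, so $\ell_0\ge K/(4n)$. We first find an age at which the abandonment term in (6) is small.

We have $F(0)\le K$, $F(\ell_0)\ge aK/2$, and $F(\ell)-F(\ell+1)=f(\ell)$. Hence some $\ell<\ell_0$ satisfies $f(\ell)\le F(\ell)\log(2/a)/\ell_0$; otherwise $F$ would shrink by a factor greater than $2/a$. Since $T\ge1/a^2$, we have $\log(2/a)\le L$. Therefore

$$f(\ell)\le4LnF(\ell)/K.$$

Let $\tau=\min\{1/b,\ bK/(3840Ln)\}\ge1$, and let $k$ be the largest odd integer at most $\tau^2$. Then $k\le T$, $\sqrt k\ge\tau/2$, and $b\sqrt k\le1$. By (6) and (B.4),

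$$D(\mathrm{block}_{\ell,k})\ge\left(\frac{b\sqrt k}{120}-\frac{16kLn}{K}\right)F(\ell)-\frac{80L}b\ge\frac{ab\tau K}{960}-80\sqrt{LK}.$$

Comparing with (B.3) gives $K\le CL/(ab\tau)^2$. If $\tau=1/b$, then $K\le CL/a^2$. Otherwise $K^3\le CL^3n^2/(a^2b^4)$. Both imply $K\le CL\kappa(a,b)$.

**Stationary opponents.** We may instead assume $K\ge2n$. Let $k$ be the largest odd integer at most $\min\{1/b^2,K/(2n)\}$. Inequalities (7) and (B.4) give

$$D(\mathrm{block}_{0,k})\ge ab\sqrt k\,K/240-80\sqrt{LK}.$$

By (B.3), $Kk\le CL/(ab)^2$. Thus $K\le CL/a^2$ or $K^2\le CLn/(ab)^2$. Both imply $K\le CL\kappa^\circ(a,b)$. □

## C CONSTRUCTION OF THE DECOYS

We prove Lemma 3 with one construction for each term of (1). The second term divided by the first is $(na^2/b^2)^{1/6}$. The third divided by the second is $(na^2b)^{1/3}$. Note that $b\le Ga\le2b$.

Up to constants, the first term therefore dominates if $n<G^2$ or $n$ is below a universal constant. Otherwise the second dominates if $na^2b\le900$, and the third if $na^2b>900$. Call a column *special* if its entry is $b$. A distribution has mean zero exactly when it gives the special columns total probability $1/G$.

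### C.1 Independent columns

Put $g=\min\{G,\lfloor\sqrt{n-1}\rfloor\}$, and form $\nu=\lfloor(n-1)/g\rfloor$ groups of $g$ columns. Then $\nu\ge g$ and $\nu g\ge n/4$. Independently in each group, make one uniformly chosen column special. All other entries are $-a$. Let $y$ give probability $1/(G\nu)$ to each grouped column and the remainder to an ungrouped one. Then $\langle y,x\rangle=0$.

Two independent rows $x,x'$ share $O\sim\mathrm{Bin}(\nu,1/g)$ special columns, and $\sum_jy_jx_jx'_j=a^2(GO/\nu-1)$. The $\chi^2$ divergence of $K$ samples from the blank law therefore satisfies

$$1+\chi^2=\mathbb E\big(1+a^2(GO/\nu-1)\big)^K.$$

If $\tau=KGa^2/\nu\le1$, this gives

$$\log(1+\chi^2)\le-Ka^2+\frac\nu g(e^\tau-1)\le Ka^2\Big(\frac Gg-1\Big)+\frac{\nu\tau^2}g. \tag{C.1}$$

For $K\le c\sqrt n/(ab)$, we have $KGa^2\le2c\sqrt n$ and $\tau\le4c$. The first term on the right vanishes if $g=G$. Otherwise $g\ge\sqrt n/2$, and it is at most $4c$. The second term is at most $16c^2$. A small $c$ gives the stationary decoy.

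### C.2 Reusing groups

Suppose $n\ge G^2$, $na^2b\le900$, and $n$ exceeds a sufficiently large constant. Form $\nu=\lfloor n/G\rfloor$ groups of $G$ columns, each with one independent, uniformly placed special column. All other entries are $-a$. For a small constant $c_0$, set

$$\theta=(G^2/n)^{1/3},\qquad\lambda=3\log(en),\qquad s=\Big\lceil\frac{\theta^2}{2Ga^2}\Big\rceil,\qquad Q=\Big\lfloor\frac{c_0G}{\lambda\theta^4}\Big\rfloor.$$

Then $b/10\le\theta\le1$, and $\tau=sGa^2\le\min\{1,C\theta^2\}$. Also $\sqrt n\le G/\theta^4\le n^{4/3}$, so $Q\ge1$ for large $n$.

A *block* consists of $s$ uniform draws from the current group. If the special position $j_*$ is uniform before a block, its posterior afterwards is

$$\pi_j\propto W_j=\prod_{l\le s:\,J_l=j}\frac{1+r_lb}{1-r_la}.$$

Given $j_*$, $\log W_j$ is a sum of $s$ independent terms bounded by $4b\le C\theta$. The absolute mean and the variance of this sum are at most $Csb^2/G\le C\theta^2$. By Bernstein's inequality, all $|\log W_j|$ are at most $C\lambda\theta$, except with probability $2Ge^{-\lambda}$. Call such a block *regular*. On a regular block, $G\pi_j\ge1-\rho$ for every $j$, where $\rho=1-e^{-2C\lambda\theta}\le2C\lambda\theta$.

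After a regular block, the procedure keeps the group with probability

$$\frac{1-\rho}{G\pi_{j_*}}\le1.$$

In all other cases, it moves to a fresh group. If none remains, it stays in the last group. For every regular block and every $j$,

$$\Pr(j_*=j,\ \text{keep}\mid\text{observations})=(1-\rho)/G. \tag{C.2}$$

So the group is kept with probability $1-\rho$, and its special position is then uniform again.

Compare this with an ideal process that redraws the special position before every block. It switches groups independently with probability $\rho$, cycling through them. By (C.2) and induction, the two processes assign the same probability to each record of $Q$ blocks and decisions in which all blocks are regular and fewer than $\nu$ switches occur. Their total variation distance is thus at most

$$2QGe^{-\lambda}+Q\rho/\nu\le Cc_0.$$

Given the switches, the ideal blocks are independent. The calculation (C.1), with one group and $g=G$, bounds their $\log(1+\chi^2)$ from the blank law by $Q\tau^2/G\le Cc_0$. For small $c_0$, we obtain a decoy of length

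$$Qs\ge\frac{c_0}{4\lambda a^2\theta^2}\ge\frac c{\log(en)}\Big(\frac n{ab^2}\Big)^{2/3}.$$

### C.3 Reusing single columns

Suppose $na^2b>900$. Reserve two columns with entries $-a$ and $b$. Their zero-mean mixture is used once the procedure below fails or finishes. Make each other column special independently with probability $p=1/G$. These $n-2$ columns form the first *pool*.

The procedure runs for $\lceil1/(16b)\rceil\le1/b$ generations. Each generation draws all but $\lceil bn\rceil$ columns of its pool, without replacement. Each draw first chooses a type, special with probability $p$, and then a uniform undrawn column of that type. The procedure fails if either type is unavailable before a draw. A drawn column $J$ with sign $r$ enters the next pool with probability $(1-b)/(1+rx_J)\le1$. Undrawn columns are discarded.

Suppose the pool's types are independent with parameter $p$, given the record so far. Sample the requested types in advance. For each type, supply minus requests has mean at least $bnp$ and variance at most $2np$. By Chebyshev's inequality, both differences are positive except with probability $4/(b^2np)\le8/(nab)$.

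Given the supplies and requests on this event, symmetry makes the label sequence uniform among sequences of distinct pool columns. Up to total variation $8/(nab)$, the generation thus has uniform labels and independent types that are independent of those labels.

For such a draw, let $p_\xi$ be the prior probability of the entry $\xi\in\{-a,b\}$. Then

$$\Pr(x_J=\xi,\ \text{sign }r,\ \text{kept})=p_\xi\cdot\frac{1+r\xi}2\cdot\frac{1-b}{1+r\xi}=p_\xi\,\frac{1-b}2.$$

The sign is fair, the column is kept independently with probability $1-b$, and a kept column has its prior type distribution. The next pool therefore satisfies the same hypothesis. By induction, the record is within total variation $8/(nab^2)$ of a blank process that keeps each drawn column independently with probability $1-b$.

In that blank process, a generation discards more than $2bn$ drawn columns with probability at most $1/(bn)$. Otherwise its pool shrinks by at most $4bn$. If this holds in all generations, each starts with at least $3n/4-2$ columns and makes at least $n/8$ draws. There are then at least $n/(128b)$ draws in total. Pad any shorter blank record with a fixed label and fair signs. The total error is at most

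$$\frac9{nab^2}\le\frac9{na^2b}<\frac1{100}.$$

This gives the third decoy and proves Lemma 3. □
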